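# CONVEXITY AND CONVEX DECOMPOSITION OF THE DUAL ISOPE CONDITIONING SET IN ANY DIMENSION

Claude

*Autonomous unpublished manuscript*

The dual ISOPE algorithm confines each new set-point to a conditioning set, on which a matrix of set-point differences has condition number at most $a$. With two decision variables this set is a pair of discs. We ask how many convex pieces it has with $n\ge3$ variables. The answer is governed by a shape number $\omega\ge1$ of the last $n$ set-points. For $\omega<a$, the two halves of the set are convex if and only if $\omega\le\Omega(a)$, where the explicit threshold $\Omega(a)$ is independent of $n$ and increases to $\sqrt2+\sqrt6$. For $\Omega(a)<\omega<a$ the set is not even a countable union of convex sets. If the bound $a$ may be exceeded by a factor $1+\varepsilon$, the least number of convex pieces in this case is of exact order $\varepsilon^{-1/2}$ as $\varepsilon\to0$. This order is attained by explicit pieces described by linear matrix inequalities. Their number is asymptotically minimal, including the constant, when $\varepsilon$ is fixed, $\omega\to\infty$ and $a\ge\omega^{3/2}$.

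**Keywords:** optimizing control, dual ISOPE, condition number, convexity, convex decomposition

## 1. Introduction

This paper studies the optimization problem that must be solved at each iteration of the dual ISOPE (Integrated System Optimization and Parameter Estimation) algorithm. The ISOPE method of Roberts (1979) corrects an inaccurate process model by means of plant derivatives. In the dual version of Brdyś and Tatjewski (1994), these derivatives are computed from the steady states already visited. To keep the computation reliable, the next set-point is restricted by a bound on a condition number. The same condition number is used by Gao and Engell (2005). Dual modifier adaptation imposes related constraints derived from gradient-error bounds (Marchetti *et al.*, 2010; Marchetti and Bonvin, 2025).

The conditioning constraint excludes the hyperplane through the last $n$ set-points, so the admissible set falls into two halves. Tadej and Tatjewski (2001) proved that for $n=2$ each half is a disc. Hence, if the remaining data are convex, one iteration amounts to two convex problems. They left the case $n\ge3$ for later study. Applications commonly have up to ten decision variables (Marchetti and Bonvin, 2025), so it is natural to ask *into how many convex problems an iteration splits when $n\ge3$*. We have not found this question in the literature.

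The closest mathematical results come from another area. Moving the new set-point perturbs the difference matrix by a matrix of rank one, and in the theory of quasiconformal mappings the condition number is known as the linear dilatation. Iwaniec (1998) discovered that for $n\ge3$ it can have a strict local maximum along a rank-one line. Hashemi and Martin (2023) found such a line through every $3\times3$ matrix with distinct singular values. Translated into the present setting, these results show that some conditioning sets have non-convex halves. However, both factors of the rank-one perturbation are free in those papers, whereas here one factor is prescribed. They do not decide whether the set generated by given past set-points is convex, nor how to decompose it if it is not.

First, convexity is characterized exactly, in every dimension, by comparing one number computed from the past set-points with an explicit threshold (Theorem 1). There is no intermediate case: a non-empty conditioning set consists either of two convex pieces or of no fewer than a continuum of them. Second, a relative tolerance $\varepsilon$ in the condition number is admitted. A decomposition into $O(\varepsilon^{-1/2})$ explicit convex sets is constructed, their number being independent of $n$ (Theorem 2). This order is optimal whenever the halves are non-convex, and the constant is asymptotically optimal for elongated configurations with a sufficiently large bound $a$ (Theorem 3). Numerical values and examples complete the paper.

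## 2. The Conditioned Problem of the Dual ISOPE Algorithm

Let $c_{i-n+1},\ldots,c_i\in\mathbb R^n$ be the last $n$ set-points, and let

$$A(c)=\big[\,c-c_i\quad c-c_{i-1}\quad\cdots\quad c-c_{i-n+1}\,\big].$$

The next set-point is a solution of

$$\text{minimize }\ q(c)\quad\text{subject to }\ c\in\mathcal C\cap\mathcal D_a, \tag{1}$$

where $a>1$ and

$$\mathcal D_a=\left\{c\in\mathbb R^n:\ \operatorname{cond}A(c)=\frac{\sigma_{\max}(A(c))}{\sigma_{\min}(A(c))}\le a\right\}$$

is the *conditioning set*. Here $q$ is the modified model performance function and $\mathcal C$ describes the original constraints. In the linearized algorithm ISOPEDL of Tadej and Tatjewski (2001), $q$ is a convex quadratic. For convex $\mathcal C$, the set $\mathcal D_a$ is then the only source of non-convexity in (1).

Let $\bar c$ be the mean of the last $n$ set-points, and put

$$S=\sum_{j=i-n+1}^{i}(c_j-\bar c)(c_j-\bar c)^T,\qquad z=\sqrt n\,(c-\bar c).$$

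Expanding about $\bar c$ gives

$$A(c)A(c)^T=G(z):=S+zz^T. \tag{2}$$

If the past set-points are affinely dependent, then $A(c)$ is always singular and $\mathcal D_a$ is empty. We exclude this case. After a rotation,

$$S=\operatorname{diag}(\mu_1,\ldots,\mu_{n-1},0),\qquad \mu_1\ge\cdots\ge\mu_{n-1}>0,$$

and we write $z=(x,y)$ with $x\in\mathbb R^{n-1}$, $y\in\mathbb R$. The *shape number* of the past set-points is

$$\omega=\sqrt{\mu_1/\mu_{n-1}}.$$

It equals 1 exactly when they are the vertices of a regular simplex, which is automatic for $n=2$.

The passage from $c$ to $z$ is a similarity, so all sets will be described in the variable $z$. Denote the eigenvalues of $G(z)$ by $\lambda_1\ge\cdots\ge\lambda_n$ and put

$$\kappa(z)=\sqrt{\lambda_1/\lambda_n}=\operatorname{cond}A(c).$$

We have

$$\det G(z)=\mu_1\cdots\mu_{n-1}\,y^2, \tag{3}$$

and the eigenvalues of a rank-one update interlace (see, e.g., Golub, 1973):

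$$\lambda_1\ge\mu_1\ge\lambda_2\ge\cdots\ge\mu_{n-1}\ge\lambda_n. \tag{4}$$

By (3), $\mathcal D_a$ does not meet the hyperplane $y=0$. It consists of the half

$$\mathcal D_a^+=\{z:\ y>0,\ \kappa(z)\le a\}$$

and its mirror image, and each of its convex subsets lies in one half.

For $\varepsilon\ge0$, let $\nu(\varepsilon)$ be the least cardinality of a family of convex sets $\mathcal K_j$ such that

$$\mathcal D_a^+\subseteq\bigcup_j\mathcal K_j\subseteq\mathcal D^+_{(1+\varepsilon)a}. \tag{5}$$

The whole conditioning set then requires $2\nu(\varepsilon)$ pieces. The quantity $\nu(\varepsilon)$ is the subject of the remaining sections.

## 3. Geometric Properties of the Halves

Put $D=\operatorname{diag}(\sqrt{\mu_1},\ldots,\sqrt{\mu_{n-1}})$ and

$$B(z)=\begin{bmatrix}D&x\\0&y\end{bmatrix},\qquad \widehat B(z)=\begin{bmatrix}yD^{-1}&-D^{-1}x\\0&1\end{bmatrix}.$$

Then $BB^T=G$ and $B\widehat B=yI$. Both matrices are affine in $z$, so their spectral norms

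$$f(z)=\|B(z)\|,\qquad g(z)=\|\widehat B(z)\|$$

are convex functions. For $y>0$,

$$f=\sqrt{\lambda_1},\qquad g=\frac{y}{\sqrt{\lambda_n}},\qquad \kappa=\frac{fg}{y}. \tag{6}$$

**Proposition 1.** *The set $\mathcal D_a^+$ is non-empty if and only if $\omega\le a$. It is then the union of the convex sets*

$$\mathcal L_\ell=\{z:\ f(z)\le a\ell,\ \ \ell g(z)\le y\},\qquad \sqrt{\mu_1}/a\le\ell\le\sqrt{\mu_{n-1}},$$

*all of which contain the point $(0,\sqrt{\mu_1})$. In particular, $\mathcal D_a^+$ is star-shaped, and it is convex if $\omega=a$.*

*Proof.* By (4), $\kappa\ge\omega$ everywhere. Since $g\ge1$, points of $\mathcal L_\ell$ have $y>0$. By (6), such a point belongs to $\mathcal L_\ell$ exactly when $\ell^2\le\lambda_n$ and $\lambda_1\le a^2\ell^2$. Thus $\mathcal L_\ell\subseteq\mathcal D_a^+$.

Conversely, a point $z\in\mathcal D_a^+$ belongs to $\mathcal L_\ell$ with $\ell=\sqrt{\lambda_n}$, and (4) places this $\ell$ in the stated interval. At $z=(0,\sqrt{\mu_1})$ we have $\lambda_1=\mu_1$ and $\lambda_n=\mu_{n-1}$, so this point lies in every $\mathcal L_\ell$. ■

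If $\omega=1$, then (3), (4) and the trace of (2) give

$$\kappa+\frac1\kappa=\frac{\mu_1+\|z\|^2}{\sqrt{\mu_1}\,y},$$

so $\mathcal D_a^+$ is a ball. For $n=2$ this recovers the discs of Tadej and Tatjewski (2001).

The next result reduces the question of convexity to three dimensions. By a *three-dimensional problem* we mean the function $\kappa$ defined through (2) by a positive semidefinite $3\times3$ matrix $S$ of rank two. Up to rotation and scaling, such a problem is determined by its shape number.

**Proposition 2.** *Let $n\ge3$.*

1. *On the subspace of the coordinates $x_1,x_{n-1},y$, the function $\kappa$ coincides with that of the three-dimensional problem with matrix $\operatorname{diag}(\mu_1,\mu_{n-1},0)$.*
2. *If $\mathcal D_a^+$ is not convex, then the same is true, with the same $a$, for some three-dimensional problem with shape number $\omega'\le\omega$.*

*Proof.* On the stated subspace, $G(z)$ is the direct sum of the corresponding $3\times3$ matrix and $\operatorname{diag}(\mu_2,\ldots,\mu_{n-2})$. By (4), applied to the $3\times3$ block, the extreme eigenvalues are attained in that block. This proves Part 1.

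For Part 2, take $z',z''\in\mathcal D_a^+$ and a point $z^*$ between them with $\kappa(z^*)>a$. Choose an $n\times3$ matrix $R$ with orthonormal columns whose last column is the unit vector of the $y$-axis and whose range contains eigenvectors of $G(z^*)$ for $\lambda_1$ and $\lambda_n$.

The matrix $S'=R^TSR$ has a zero last row and column, and its other two eigenvalues lie in $[\mu_{n-1},\mu_1]$. It therefore defines a three-dimensional problem with $\omega'\le\omega$. The map $z\mapsto R^Tz$ preserves $y$, and

$$S'+(R^Tz)(R^Tz)^T=R^TG(z)R.$$

The eigenvalues of $R^TG(z)R$ lie between the extreme eigenvalues of $G(z)$, and for $z=z^*$ both extremes are retained. Hence the condition number is at most $a$ at $R^Tz'$ and $R^Tz''$, and exceeds $a$ at $R^Tz^*$. ■

In the algorithm, the past set-points themselves satisfy a conditioning requirement. This does not keep the shape number small.

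**Proposition 3.** *Let $n\ge3$ and $\max(1,\sqrt n/a)\le\omega\le a$. There are points $c_{-n},\ldots,c_0$ with*

$$\operatorname{cond}\,[\,c_0-c_{-1}\ \ \cdots\ \ c_0-c_{-n}\,]\le a$$

*such that $c_{-n+1},\ldots,c_0$ have the shape number $\omega$.*

*Proof.* Let $H$ consist of the first $n-1$ columns of the displayed matrix, and let $\mathbf 1=[1,\ldots,1]^T\in\mathbb R^{n-1}$. Then $S=H(I-\mathbf 1\mathbf 1^T/n)H^T$. Choose $H$ so that $H^TH$ has the eigenvalue $n/\omega^2$ on $\mathbf 1$ and the eigenvalue 1 on its orthogonal complement. The non-zero eigenvalues of $S$ are then $\omega^{-2}$ and 1. Take as the last column a unit vector orthogonal to the others. The resulting condition number is $\max(\sqrt n/\omega,\ \omega/\sqrt n)\le a$. ■

## 4. Convexity Analysis

The threshold appearing in the main theorem is defined by a minimization in one variable. For $a>1$ and $1/a<t<a$, let

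$$N_a(t)=\frac{3(a+1/a)+t+1/t}{a+1/a-t-1/t}=1+\frac{2(a+t)(at+1)}{(a-t)(at-1)}, \tag{7}$$

and put

$$m(a)=\min_{1/a<t<a}tN_a(t),\qquad \Omega(a)=\sqrt{\frac{1+a\,m(a)}{1+m(a)/a}}. \tag{8}$$

The minimum exists because $N_a$ tends to infinity at both ends of the interval.

**Proposition 4.** *The function $\Omega$ is strictly increasing, $1<\Omega(a)<a$, and $\Omega(a)\to\sqrt2+\sqrt6$ as $a\to\infty$.*

*Proof.* The quotient $(1+am)/(1+m/a)$ increases from 1 to $a^2$ as $m$ runs over $(0,\infty)$, which gives the two bounds. Substituting $t=r/a$, we obtain

$$\Omega(a)^2=\min_{1<r<a^2}F(r,r/a^2),$$

where, for $r>1$ and $0\le\chi<1$,

$$F(r,\chi)=\frac{1+rN}{1+\chi N},\qquad N=1+K\,\frac{1+\chi}{1-\chi},\qquad K=\frac{2(r+1)}{r-1}>2.$$

The derivative $\partial F/\partial\chi$ has the sign of $(r-\chi)\,\partial N/\partial\chi-N(1+rN)$. This is negative, since $\partial N/\partial\chi=2K/(1-\chi)^2<N^2$. Thus $F(r,\cdot)$ decreases strictly, and its limit as $\chi\to1$ is $r$.

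Let $b>a$, and let $r$ be a minimizer for $b$. If $r<a^2$, then $\Omega(b)^2>F(r,r/a^2)\ge\Omega(a)^2$. Otherwise $\Omega(b)^2>r\ge a^2>\Omega(a)^2$. This proves monotonicity.

The minimum of $F(r,0)=8+3(r-1)+4/(r-1)$ is $F_*=8+4\sqrt3=(\sqrt2+\sqrt6)^2$. Hence $\Omega(a)^2<F_*$ for large $a$, and the minimizers then satisfy $r<F_*$. Since $F$ increases with $N$, we may replace $N$ by its value at $\chi=0$ to get $1/F(r,\chi)\le1/F(r,0)+\chi$. Therefore $\Omega(a)^{-2}\le1/F_*+F_*/a^2$, and the limit follows. ■

**Theorem 1.** *Let $n\ge3$ and $a>1$.*

1. *If $\omega\le\Omega(a)$, then $\mathcal D_a^+$ is convex.*
2. *If $\Omega(a)<\omega<a$, then $\mathcal D_a^+$ is not convex. Moreover, there are an arc $\zeta:[0,1]\to\mathcal D_a^+$ and a constant $k>0$, the latter depending only on $a$ and $\omega$, such that*

$$\kappa\left(\frac{\zeta(s)+\zeta(s')}{2}\right)\ge a\big(1+k(s-s')^2\big)\quad\text{for all }s,s'\in[0,1]. \tag{9}$$

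*Proof.* The proof is given in the Appendix. ■

Together with Proposition 1, this settles every value of $\omega$. If $\omega\ge\sqrt2+\sqrt6\simeq3.86$, no choice of $a>\omega$ makes the halves convex. By Proposition 3, whenever $a>n^{1/4}$ the non-convex case can occur at the first iteration after an admissible start.

**Corollary 1.** *Let $n\ge3$ and $\omega\le a$. If $\omega\le\Omega(a)$ or $\omega=a$, then $\nu(0)=1$. Otherwise $\nu(0)$ is the cardinality of the continuum, and*

$$\nu(\varepsilon)\ge\sqrt{k/\varepsilon}\quad\text{for all }\varepsilon>0.$$

*Proof.* The first assertion follows from Theorem 1 and Proposition 1. In the remaining case, suppose that a convex subset of $\mathcal D^+_{(1+\varepsilon)a}$ contains $\zeta(s)$ and $\zeta(s')$. It contains their midpoint, so $|s-s'|\le\sqrt{\varepsilon/k}$ by (9). A family satisfying (5) thus yields a cover of $[0,1]$ by sets of diameter at most $\sqrt{\varepsilon/k}$. This gives both lower bounds. A continuum of sets suffices by Proposition 1. ■

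The use of midpoints as an obstruction follows Lubin *et al.* (2022). A mixed-integer convex formulation describes a countable union of convex sets, so for $\Omega(a)<\omega<a$ the conditioning constraint has no exact formulation of this kind.

A decomposition matching the bound of Corollary 1 will now be constructed. Formula (6) involves a product of two convex functions. Replacing such a product by a weighted sum with one parameter is a device from multiplicative programming (Konno and Kuno, 1992). It is effective here because interlacing confines the parameter to an interval whose endpoints have the ratio $\omega$, whatever the dimension.

**Theorem 2.** *Let $n\ge2$, and let $M$ be a positive integer. For $j=1,\ldots,M$ and $y>0$, define*

$$\tau_j=\sqrt{\mu_{n-1}}\;\omega^{(2j-1)/(2M)},\qquad \kappa_j(z)=\frac{\big(f(z)+\tau_jg(z)\big)^2}{4\tau_j\,y}.$$

*Each $\kappa_j$ is convex on the half-space $y>0$, and there*

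$$\kappa\ \le\ \min_j\kappa_j\ \le\ \kappa\,\cosh^2\!\left(\frac{\ln\omega}{4M}\right). \tag{10}$$

*Consequently, for $\omega>1$ and $\varepsilon>0$,*

$$\nu(\varepsilon)\le\left\lceil\frac{\ln\omega}{4\operatorname{arsinh}\sqrt\varepsilon}\right\rceil. \tag{11}$$

*Proof.* The function $p^2/y$ is jointly convex for $y>0$ and non-decreasing in $p\ge0$. Since $f+\tau_jg$ is positive and convex, $\kappa_j$ is convex. By (6),

$$\kappa_j=\kappa\,\cosh^2\!\left(\frac12\ln\frac{f}{\tau_jg}\right).$$

From (3) and (6),

$$\left(\frac fg\right)^2=\frac{\lambda_1\lambda_n}{y^2}=\frac{\mu_1\cdots\mu_{n-1}}{\lambda_2\cdots\lambda_{n-1}},$$

and by (4) this number lies in $[\mu_{n-1},\mu_1]$. Hence $|\ln(f/(\tau_jg))|\le(\ln\omega)/(2M)$ for some $j$, which proves (10).

If $M$ is the right-hand side of (11), the last factor in (10) is at most $1+\varepsilon$. The sets $\mathcal K_j=\{z:\ y>0,\ \kappa_j(z)\le(1+\varepsilon)a\}$ then satisfy (5). ■

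Corollary 1 and (11) show that for $n\ge3$ and $\Omega(a)<\omega<a$, the number $\nu(\varepsilon)$ is of exact order $\varepsilon^{-1/2}$ as $\varepsilon\to0$, with constants independent of $n$.

In an implementation it is preferable to use the tolerance on the safe side, so that the bound $a$ is never violated.

**Algorithm 1.** The conditioned step by convex decomposition:

1. Compute $\bar c$, the spectral decomposition of $S$, and $\omega$. Choose $M$ with $\cosh^2\big((\ln\omega)/(4M)\big)\le1+\varepsilon$.
2. For both orientations of the $y$-axis and for $j=1,\ldots,M$, minimize $q(c)$ over $c\in\mathcal C$ and $p,r\in\mathbb R$, subject to
$$\|B(z)\|\le p,\qquad\|\widehat B(z)\|\le r,\qquad(p+\tau_jr)^2\le4a\tau_jy. \tag{12}$$
3. Return the best of the solutions found.

The constraints (12) are two linear matrix inequalities of order $2n$ and one convex quadratic inequality.

**Corollary 2.** *Let $q:\mathbb R^n\to\mathbb R$ be convex, let $\mathcal C$ be closed and convex, and let $\mathcal C\cap\mathcal D_{a/(1+\varepsilon)}$ be non-empty. Then Algorithm 1 solves $2M$ convex problems and returns a point $\hat c\in\mathcal C\cap\mathcal D_a$ such that*

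$$q(\hat c)\le q(c)\quad\text{for all }c\in\mathcal C\cap\mathcal D_{a/(1+\varepsilon)}.$$

*Proof.* Numbers $p,r$ satisfying (12) exist exactly when $(f+\tau_jg)^2\le4a\tau_jy$, that is, when $y>0$ and $\kappa_j\le a$. This set is closed, and it is bounded because $f\ge\|z\|$. Each feasible problem therefore has a solution. By (10), the union of these sets and their mirror images lies between $\mathcal D_{a/(1+\varepsilon)}$ and $\mathcal D_a$. ■

The last theorem shows that the constant 4 in (11) cannot be increased.

**Theorem 3.** *Let $n\ge3$, $a\ge\omega^{3/2}$ and $\varepsilon>0$. For every $\eta\in(0,1/10]$,*

$$\nu(\varepsilon)\ge\frac{\ln(\eta^2\omega)}{4\operatorname{arcosh}\sqrt{(1+10\eta)(1+\varepsilon)}}. \tag{13}$$

*In particular, for fixed $\varepsilon$ and $\omega\to\infty$, uniformly in $n\ge3$ and $a\ge\omega^{3/2}$,*

$$\nu(\varepsilon)=\big(1+o(1)\big)\,\frac{\ln\omega}{4\operatorname{arsinh}\sqrt\varepsilon}.$$

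*Proof.* We may assume that $\eta^2\omega>1$. By Part 1 of Proposition 2 and scaling, it suffices to treat $n=3$ and $D=\operatorname{diag}(\omega,1)$. Put $\beta=1+10\eta\le2$ and consider the arc

$$x_1=\frac{a\,e^{s}}{\sqrt\omega},\qquad x_2=\frac{a\,e^{-s}}{\sqrt\omega},\qquad y=\frac{\beta a}{\omega},\qquad \frac1\eta\le e^{2s}\le\eta\omega.$$

Its parameter interval has length $\frac12\ln(\eta^2\omega)$. Along the arc,

$$x_2^2\le\eta x_1^2,\qquad\omega^2\le\eta x_1^2,\qquad\frac{x_1^2}{\omega^2}\le\eta x_2^2,\qquad1\le\frac{a^2}{\omega^2}\le\eta x_2^2,\qquad y^2\le4\eta x_2^2,$$

where the second inequality uses $a\ge\omega^{3/2}$. Bounding spectral norms by Frobenius norms gives

$$f^2\le x_1^2+x_2^2+y^2+\omega^2+1\le\beta x_1^2,$$

$$g^2\le x_2^2+\frac{x_1^2}{\omega^2}+y^2+\frac{y^2}{\omega^2}+1\le\beta x_2^2.$$

Thus $\kappa\le\beta x_1x_2/y=a$, and the arc lies in $\mathcal D_a^+$.

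On the other hand, $f\ge|x_1|$ and $g\ge|x_2|$ at every point. At the midpoint of the points with parameters $s$ and $s'$ this gives

$$\kappa\ge\frac a\beta\cosh^2\frac{s-s'}2.$$

A convex subset of $\mathcal D^+_{(1+\varepsilon)a}$ therefore meets the arc in a parameter set of diameter at most $2\operatorname{arcosh}\sqrt{\beta(1+\varepsilon)}$. This proves (13).

For the last assertion, combine (11) with (13), letting first $\omega\to\infty$ and then $\eta\to0$, and use $\operatorname{arcosh}\sqrt{1+\varepsilon}=\operatorname{arsinh}\sqrt\varepsilon$. ■

## 5. Numerical Examples

Rounded values of the threshold (8) are as follows.

| $a$ | 2 | 3 | 4 | 5 | 10 | 20 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $\Omega(a)$ | 1.92 | 2.56 | 2.97 | 3.22 | 3.67 | 3.81 | 3.86 |

Take $n=3$ and $a=10$, a value recommended by Tadej and Tatjewski (2001). Suppose that the last two steps had equal lengths and that their directions differed by an angle $\phi\le120^\circ$. Then $\omega=\sqrt3\cot(\phi/2)$. The halves are convex for $51^\circ\le\phi\le120^\circ$ and non-convex for $20^\circ\le\phi\le50^\circ$. A moderate bend in the set-point trajectory is thus enough to lose convexity.

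The following instance can be checked by hand. Let $S=\operatorname{diag}(81,1,0)$ and

$$z'=(8\sqrt{10},\ 0,\ 3),\qquad z''=(0,\ 8\sqrt{10}/3,\ 3).$$

The eigenvalues of $G(z')$ are $729,1,1$, and those of $G(z'')$ are $81,81,1/9$. Hence $\kappa=27$ at both points. At their midpoint one eigenvalue is 9, and the other two have sum $2338/9$ and product 81. There $\kappa+1/\kappa=2338/81$, so $\kappa\simeq28.83$.

For $a=10$, every non-empty conditioning set has $\omega\le10$. By (10), Algorithm 1 then achieves the following tolerances in every dimension.

| Number of convex problems, $2M$ | 2 | 4 | 6 | 12 |
|---|---|---|---|---|
| Guaranteed $\varepsilon$ | 0.370 | 0.086 | 0.038 | 0.010 |

## 6. Conclusions

The decomposition of the conditioning set into two convex parts, known in the plane, extends to $n\ge3$ exactly when $\omega\le\Omega(a)$ or in the limiting case $\omega=a$. For $\Omega(a)<\omega<a$ no countable convex decomposition exists. With a tolerance $\varepsilon$, a number of pieces of order $\varepsilon^{-1/2}$ is then necessary and sufficient. For convex data and $a=10$, twelve convex problems give an admissible set-point that is no worse than any feasible point with condition number at most 9.9, provided such a point exists.

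These results concern a single iteration, and no claim is made about convergence of the sequence of set-points. The lower bounds apply to decompositions chosen independently of the performance function, so they do not rule out an adaptive search that solves fewer convex problems. The asymptotically best constant for $\omega<a<\omega^{3/2}$ remains to be determined.

## Appendix

**Proof of Theorem 1.** By Proposition 2 it suffices to consider $n=3$. As in (Iwaniec, 1998; Hashemi and Martin, 2023), we begin with a second-order expansion of the extreme eigenvalues. Steps 1–3 determine the shape numbers for which a level surface of $\kappa$ can bend the wrong way. Steps 4 and 5 deduce the two assertions.

**Step 1.** *The second-order condition.*

Let $y>0$ and let $G(z)$ have simple eigenvalues, so that $\kappa$ is analytic near $z$. Assume also that $z$ is not an eigenvector of $G(z)$. Put $b=\kappa(z)$ and rescale the problem so that $\lambda_1=b$ and $\lambda_3=1/b$.

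In Steps 1 and 2, $z_j$ and $d_j$ denote the coordinates of $z$ and of a direction $d\ne0$ in an orthonormal eigenbasis of $G(z)$. Write

$$w_j=\frac{z_j^2}{\lambda_j},\qquad U=\lambda_1-\lambda_2,\qquad V=\lambda_2-\lambda_3,\qquad W=\lambda_1-\lambda_3.$$

Since $0=\det S=\det G\cdot(1-z^TG^{-1}z)$, we have

$$w_1+w_2+w_3=1. \tag{14}$$

The perturbation formula for simple eigenvalues (Kato, 1966) gives the eigenvalues of $G(z+sd)$ as

$$\lambda_j+2s\,z_jd_j+s^2\left(d_j^2+\sum_{l\ne j}\frac{(z_jd_l+z_ld_j)^2}{\lambda_j-\lambda_l}\right)+O(s^3).$$

Thus the derivative of $\kappa$ along $d$ vanishes exactly when

$$z_1d_1/\lambda_1=z_3d_3/\lambda_3. \tag{15}$$

Call such a direction *tangent*. For a tangent direction, $\kappa(z+sd)^2=b^2\big(1+Q(d)s^2+O(s^3)\big)$, where

$$\begin{aligned}Q(d)={}&\frac{d_1^2}{\lambda_1}-\frac{d_3^2}{\lambda_3}+\frac{\lambda_1+\lambda_3}{\lambda_1\lambda_3W}(z_1d_3+z_3d_1)^2\\&+\frac{(z_1d_2+z_2d_1)^2}{\lambda_1U}+\frac{(z_3d_2+z_2d_3)^2}{\lambda_3V}.\end{aligned} \tag{16}$$

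The coordinates $z_1$ and $z_3$ are not both zero, because $z$ is not an eigenvector. If $z_1=0$, then (15) forces $d_3=0$, and

$$Q(d)\ge\frac{d_1^2}{\lambda_1}+\frac{w_3d_2^2}{V}>0.$$

If $z_3=0$, then $d_1=0$, and

$$Q(d)=\frac{d_3^2}{\lambda_3}\left(w_1\frac{\lambda_1+\lambda_3}{W}+w_2\frac{\lambda_2}{V}-1\right)+\frac{w_1d_2^2}{U}>0,$$

because $w_1+w_2=1$ and both fractions in the bracket exceed 1.

Now let $z_1z_3\ne0$. A tangent direction with $d_1=d_3=0$ has $Q(d)>0$. Every other one can be scaled so that $d_1=z_1/w_1$ and $d_3=z_3/w_3$. The last two terms of (16) then become

$$\frac{w_1}{U}\left(d_2+\frac{z_2}{w_1}\right)^2+\frac{w_3}{V}\left(d_2+\frac{z_2}{w_3}\right)^2.$$

Put $E=Vw_1+Uw_3$. Minimizing over $d_2$, we obtain

$$w_1w_3\,Q_{\min}=w_3-w_1+\frac{\lambda_1+\lambda_3}{W}(w_1+w_3)^2+\frac{\lambda_2w_2(w_1-w_3)^2}{E}.$$

Multiply the term $w_3-w_1$ by (14), and use $E=\lambda_2(w_1-w_3)+\lambda_1w_3-\lambda_3w_1$. This gives

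$$w_1w_3\,Q_{\min}=\frac{2(w_1+w_3)(\lambda_1w_3+\lambda_3w_1)}{W}-\frac{w_2(w_1-w_3)(\lambda_1w_3-\lambda_3w_1)}{E}.$$

Introduce the parameters

$$t=\frac{b\,w_3}{w_1},\qquad t'=\frac{bV}{U},\qquad P=1+\frac{Ww_2}{E}. \tag{17}$$

Then $Q_{\min}$ is a positive multiple of

$$2(b+t)(bt+1)-(P-1)(b-t)(bt-1).$$

In view of (7), a tangent direction with $Q(d)\le0$ exists if and only if

$$z_1z_3\ne0,\qquad1/b<t<b,\qquad P\ge N_b(t). \tag{18}$$

If the last inequality is strict, there is one with $Q(d)<0$. Since $N_b>1$, condition (18) implies that all $w_j$ are positive.

**Step 2.** *The shape number in terms of $t$, $t'$ and $P$.*

Suppose that all $w_j$ are positive. By (14),

$$\det(\mu I-S)=\det(\mu I-G)\left(1+\sum_j\frac{\lambda_jw_j}{\mu-\lambda_j}\right)=\mu\det(\mu I-G)\sum_j\frac{w_j}{\mu-\lambda_j}.$$

Hence $\mu_1$ and $\mu_2$ are the zeros of the last sum. There is one in each gap between the $\lambda_j$.

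Substitute $\mu=(b\xi+1)/(\xi+b)$, which maps $\xi\in(0,\infty)$ increasingly onto $(1/b,b)$. Then

$$\mu-\lambda_1=\frac{-bW}{\xi+b},\qquad\mu-\lambda_2=\frac{U(\xi-t')}{\xi+b},\qquad\mu-\lambda_3=\frac{W\xi}{\xi+b}.$$

Since $t+t'=bE/(Uw_1)$, the equation for the zeros becomes

$$\xi^2-P(t+t')\,\xi+tt'=0.$$

Write $t=e^u$ and $tt'=e^{2v}$. The roots are $\xi_{1,2}=e^{v\pm\psi}$, where $\cosh\psi=P\cosh(v-u)$. Also

$$\frac{\omega^2-1}{\omega^2+1}=\frac{\mu_1-\mu_2}{\mu_1+\mu_2}=\frac{(b^2-1)(\xi_1-\xi_2)}{2b(1+\xi_1\xi_2)+(b^2+1)(\xi_1+\xi_2)}.$$

With $\gamma=(b+1/b)/2$, this reads

$$\frac{\omega^2-1}{\omega^2+1}=J\big(v,\ P\cosh(v-u)\big),\qquad J(v,X)=\frac{\sqrt{\gamma^2-1}\,\sqrt{X^2-1}}{\cosh v+\gamma X}. \tag{19}$$

For $X>1$,

$$\frac{\partial\ln J}{\partial X}=\frac{X\cosh v+\gamma}{(X^2-1)(\cosh v+\gamma X)}>0, \tag{20}$$

and $J\to(b^2-1)/(b^2+1)$ as $X\to\infty$.

Conversely, any values $b>1$, $t,t'>0$ and $P>1$ occur in some three-dimensional problem. Indeed, (17) determines $\lambda_2\in(1/b,b)$ and the ratios $w_1:w_2:w_3$, and (14) then determines positive $w_j$. Take $z_j=\sqrt{\lambda_jw_j}$ and $S=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)-zz^T$. The determinant identity above shows that $S$ has one zero and two positive eigenvalues. By (3) we have $y\ne0$, and the axis can be oriented so that $y>0$.

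**Step 3.** *The infimum of the shape numbers compatible with (18).*

For $|u|<\ln b$ put

$$N(u)=N_b(e^u)=\frac{3\gamma+\cosh u}{\gamma-\cosh u}.$$

We claim that

$$\inf_{|u|<\ln b,\ v\in\mathbb R}J\big(v,\ N(u)\cosh(v-u)\big)=\frac{\Omega(b)^2-1}{\Omega(b)^2+1}. \tag{21}$$

By the symmetry $(u,v)\mapsto(-u,-v)$, it suffices to consider $v\ge0$. By (20), we may first minimize the second argument of $J$. Let

$$X(v)=\min_uN(u)\cosh(v-u)>1.$$

The logarithm of the minimized function has a positive second derivative in $u$ and tends to infinity at both ends of the interval. The minimizer $u=u(v)$ is therefore unique and smooth. Writing $h=\cosh u$, it satisfies

$$T:=\tanh(v-u)=\frac{N'(u)}{N(u)}=\frac{4\gamma\sinh u}{(3\gamma+h)(\gamma-h)}. \tag{22}$$

For $v>0$ this forces $u>0$. Moreover, $X'(v)=XT$. By (20), the derivative of $\ln J(v,X(v))$ has the sign of

$$\Delta=XT(X\cosh v+\gamma)-(X^2-1)\sinh v.$$

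Use $X=N\cosh(v-u)$ together with the identities

$$\sinh v-T\cosh v=\frac{\sinh u}{\cosh(v-u)},\qquad\sinh v=\cosh(v-u)\,(\sinh u+Th).$$

They give

$$\frac{\Delta}{\cosh(v-u)}=T(h+\gamma N)-(N^2-1)\sinh u.$$

Here

$$h+\gamma N=\frac{(3\gamma-h)(\gamma+h)}{\gamma-h},\qquad N^2-1=\frac{8\gamma(\gamma+h)}{(\gamma-h)^2}.$$

Substituting (22), we find that for $v>0$

$$\frac{\Delta}{\cosh(v-u)}=\frac{4\gamma(\gamma+h)\sinh u}{(\gamma-h)^2}\left(\frac{3\gamma-h}{3\gamma+h}-2\right)<0.$$

Hence the infimum in (21) is the limit of $J(v,X(v))$ as $v\to\infty$.

The ratio of $\cosh(v-u)$ to $e^{-u}\cosh v$ tends to 1 uniformly for $|u|<\ln b$, and $N$ is even. Therefore

$$\frac{X(v)}{\cosh v}\to\min_uN(u)e^{-u}=m(b),$$

and

$$J(v,X(v))\to\frac{(b-1/b)\,m(b)}{2+(b+1/b)\,m(b)}=\frac{\Omega(b)^2-1}{\Omega(b)^2+1}.$$

This proves (21). Together with (19) and (20), it shows that *condition (18) implies $\omega\ge\Omega(b)$*.

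**Step 4.** *Proof of Part 1.*

We first locate the points with $y>0$ that were excluded in Step 1, using again the coordinates $(x_1,x_2,y)$.

If $z$ is an eigenvector of $G(z)$, it is an eigenvector of $S$, and $y>0$ forces $x=0$.

If $G(z)$ has a multiple eigenvalue, this eigenvalue has an eigenvector orthogonal to $z$. That vector is an eigenvector of $S$, so the eigenvalue equals some $\mu_j$. There are two cases.

- If $\mu_1=\mu_2$, then $G-\mu_1I=zz^T-\operatorname{diag}(0,0,\mu_1)$ must have rank at most one, so $x=0$.
- If $\mu_1>\mu_2$, then $x_j=0$ and $\mu_j$ is an eigenvalue of the remaining $2\times2$ block. With $l=3-j$, this means that $(\mu_l-\mu_j)(y^2-\mu_j)=\mu_jx_l^2$.

The excluded points thus lie on one line and two conics.

Suppose now that $\mathcal D_a^+$ is not convex. Then there is a segment in the half-space $y>0$ on which the maximum of $\kappa$ exceeds both $a$ and the values at the endpoints. This property survives small translations. The projection of the three exceptional curves along the direction of the segment has planar measure zero, so a suitable small translation makes the segment avoid them.

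At an interior maximum point of the translated segment we have $b=\kappa(z)>a$. The direction $d$ of the segment is tangent there, and $Q(d)\le0$. Hence (18) holds. By Step 3 and Proposition 4,

$$\omega\ge\Omega(b)>\Omega(a).$$

This proves Part 1.

**Step 5.** *Proof of Part 2.*

Let $\Omega(a)<\omega<a$, and take $b=a$. By (21), there are $u$ and $v$, with $|u|<\ln a$, such that

$$J\big(v,\ N(u)\cosh(v-u)\big)<\frac{\omega^2-1}{\omega^2+1}<\frac{a^2-1}{a^2+1}.$$

By continuity, (19) holds for some $P>N(u)$. Step 2 provides a three-dimensional problem and a point $z^0$ with these parameters. The problem has the shape number $\omega$, so up to rotation and scaling it is the given one.

At $z^0$ we have $\kappa=a$, and $p=\nabla\kappa(z^0)\ne0$ by (15), because $w_1>0$. By Step 1, there is a tangent direction $d$ along which the second derivative of $\kappa$ is negative.

Consider $\Phi(s,r)=\kappa(z^0+sd+rp)$. At the origin, $\Phi_s=0$, $\Phi_{ss}<0$ and $\Phi_r>0$. By the implicit function theorem, the level set $\Phi=a$ is locally a graph $r=\varphi(s)$ with

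$$\varphi''(0)=-\Phi_{ss}/\Phi_r>0.$$

Choose a rectangle about the origin on which $\Phi_r\ge k_1>0$. Then choose an interval of $s$ over which the graph stays in this rectangle and $\varphi''\ge k_2>0$. The midpoint of the points of the graph with parameters $s$ and $s'$ lies above the graph by at least $k_2(s-s')^2/8$. At this midpoint, therefore,

$$\Phi\ge a+\frac{k_1k_2}{8}(s-s')^2.$$

Rescaling the parameter interval to $[0,1]$ gives (9). The construction depends only on $a$ and $\omega$, and hence so does $k$. ■
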